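# Three-Step Fixed Point Iteration along Nonexpansive Selections in Arbitrary Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Zuo's three-step iteration for a multivalued mapping $T$ that has a fixed point in a closed convex subset of a Banach space. When the iteration follows a nonexpansive selection of the nearest point map $P_T$, Zuo's strong and weak convergence theorems hold without uniform convexity. Under the same control conditions we then obtain $d(x_n,Tx_n)=O(n^{-1/2})$, and this order is optimal. For compact nonexpansive selections, the coefficients give strong convergence in every Banach space, from every starting point and starting index, if and only if they do so for the plane rotations through $\pi$ and $2\pi/3$. When $P_T$ is nonexpansive and the nearest points are chosen arbitrarily, we find the corresponding exact condition in uniformly convex spaces, under Condition (A) or hemicompactness. An example shows that uniform convexity cannot be dropped in that case.

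## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Banach space $X$, and $H$ is the Hausdorff distance. We write $P(K)$ for the family of nonempty bounded subsets of $K$ that are proximinal, that is, contain a nearest point to each point of $X$. We consider a mapping $T:K\to P(K)$ whose fixed point set $F(T)=\{x:x\in Tx\}$ is nonempty, and put
$$\rho(x)=d(x,Tx),\qquad P_T(x)=\{w\in Tx:\|x-w\|=\rho(x)\}.$$

Song and Wang [1] studied the Mann and Ishikawa iterations for multivalued mappings with $Tp=\{p\}$ for $p\in F(T)$. Shahzad and Zegeye [2] used $P_T$ to avoid this restriction. In the same direction, Zuo [3] considered the scheme
$$\begin{aligned}
z_n&=(1-a_n)x_n+a_ns_n,\\
y_n&=\kappa_nx_n+b_nt_n+c_ns_n,\\
x_{n+1}&=\eta_nx_n+\alpha_nr_n+\beta_nt_n+\gamma_ns_n,
\end{aligned}\tag{1.1}$$
where $x_0\in K$, $s_n\in P_T(x_n)$, $t_n\in P_T(z_n)$ and $r_n\in P_T(y_n)$. Here $\kappa_n=1-b_n-c_n$, $\eta_n=1-\alpha_n-\beta_n-\gamma_n$, and all coefficients lie in $[0,1]$. The seven control conditions of [3, Lemma 3.2] amount to the following.

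**(Z)** One of these sequences has a positive lower limit:
$$\begin{gathered}
\gamma_n\eta_n,\qquad \alpha_nc_n\kappa_n,\qquad (\alpha_nb_n+\beta_n)a_n(1-a_n),\\
\beta_n\eta_n(1-a_n),\qquad \alpha_nb_n\kappa_n(1-a_n),\\
\alpha_n\eta_n\kappa_n,\qquad \alpha_n\beta_n\eta_n(1-c_n).
\end{gathered}$$

**Definition 1.1.** The mapping $T$ satisfies *Condition (A)* of Senter and Dotson [4] if $\rho(x)\ge f(d(x,F(T)))$ on $K$ for some nondecreasing $f:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *hemicompact* if every sequence in $K$ along which $\rho\to0$ has a convergent subsequence.

The theorems of [3] assume that $X$ is uniformly convex, that $T$ is generalized nonexpansive, that $P_T$ is nonexpansive, and that (Z) holds. They give strong convergence under Condition (A) or hemicompactness. They give weak convergence when $K$ is weakly compact and $X$ satisfies Opial's condition.

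For the Mann iteration of a single-valued nonexpansive mapping, Ishikawa [5] showed that uniform convexity is unnecessary. Cominetti, Soto and Vaisman [6], proving a conjecture of Baillon and Bruck [7], bounded its residual by a multiple of $(\sum_{k<n}\alpha_k(1-\alpha_k))^{-1/2}$.

Less is known for the two-step Ishikawa iteration, which is the case $a_n=c_n=\beta_n=\gamma_n=0$. If $b_n$ is constant, it is the Mann iteration of another mapping. For variable $b_n$ in a general Banach space, Deng [8] assumed $\sum b_n<\infty$. Bravo, Cominetti and Pavez-Signé [9, Section 4.2] assumed $b_n\to0$ and $\sum\alpha_nb_n<\infty$. In both results the inner step is a summable perturbation. Our purpose is to treat all three steps, with coefficients that need not vanish or settle down.

We distinguish two hypotheses on the choice of points in (1.1).

**(S)** There is a nonexpansive $S:K\to K$ with $Sx\in P_T(x)$ for all $x$, and $s_n=Sx_n$, $t_n=Sz_n$, $r_n=Sy_n$.

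**(N)** $H(P_T(x),P_T(y))\le\|x-y\|$ for all $x,y\in K$, and the nearest points $s_n,t_n,r_n$ are arbitrary.

Every single-valued nonexpansive mapping falls under (S). Also, (N) implies (S) whenever $P_T$ is single-valued, for instance when $T$ has convex values and $X$ is strictly convex.

**Definition 1.2.** The coefficients are *universal* for a class of mappings if, for every mapping in the class, every $m\ge0$ and every $x_m\in K$, each permitted sequence generated by (1.1) for $n\ge m$ converges strongly to a fixed point.

Our results are as follows.

1. Under (S) and (Z), the three convergence theorems of [3] hold without uniform convexity, and $\rho(x_n)=O(n^{-1/2})$. We prove convergence, and a rate of optimal order, under conditions much weaker than (Z) (Theorems 3.4, 3.5 and 3.8).
2. Under (S) with $S$ compact, universality in all Banach spaces is equivalent to the divergence of two explicit series. No side condition on the coefficients is needed (Theorem 3.6).
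3. Under (N), in uniformly convex spaces and with Condition (A) or hemicompactness, universality is equivalent to the divergence of one explicit series (Theorem 3.7). This contains the strong convergence theorems of [3]. Under (N) alone, those theorems fail in general Banach spaces (Example 3.9).

The idea of bounding a residual by a random walk probability comes from [6, 7]. In [6] the walk moves by at most one unit, whereas here it can jump over the origin. We handle this by comparing the iteration with a linear recursion in a Hilbert space (Lemma 3.1).

## 2. Preliminaries

Recall that $X$ satisfies *Opial's condition* [10] if $\limsup_n\|v_n-v\|<\limsup_n\|v_n-w\|$ whenever $v_n\rightharpoonup v$ and $w\ne v$.

**Lemma 2.1** (see [11]). *Let $X$ be uniformly convex and let $R,\varepsilon>0$. There is $\delta>0$ such that*
$$\Big\|\frac{v+w}2\Big\|^2\le\frac{\|v\|^2+\|w\|^2}2-\delta$$
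*whenever $\|v\|,\|w\|\le R$ and $\|v-w\|>\varepsilon$.*

The next lemma collects standard arguments (compare [3, 4, 10]). It also applies under (S), after $T$ is replaced by $x\mapsto\{Sx\}$. That mapping satisfies (N) and has the same function $\rho$, the same fixed points and the same iterates.

**Lemma 2.2.** *Assume (N), and let $p\in F(T)$.*

(a) *The function $\rho$ is $2$-Lipschitz. If $w\in P_T(v)$, then $\rho(w)\le\rho(v)$ and $\|w-p\|\le\|v-p\|$. Hence all points in (1.1) lie within $\|x_n-p\|$ of $p$, and $\|x_n-p\|$ is nonincreasing.*

(b) *If $\inf_n\rho(x_n)=0$, and $T$ satisfies Condition (A) or is hemicompact, then $\{x_n\}$ converges strongly to a fixed point.*

(c) *If $\rho(x_n)\to0$, $K$ is weakly compact and $X$ satisfies Opial's condition, then $\{x_n\}$ converges weakly to a fixed point.*

*Proof.* (a) The Lipschitz bound follows from $\rho(x)=d(x,P_T(x))$. For $w\in P_T(v)$ we have
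$$\rho(w)\le H(P_T(v),P_T(w))\le\|v-w\|=\rho(v).$$
Since $P_T(p)=\{p\}$, also $\|w-p\|\le\|v-p\|$. The rest follows from convexity of the norm.

(b) Under Condition (A), the nonincreasing sequence $d(x_n,F(T))$ tends to $0$. Since $\|x_k-x_n\|\le2d(x_n,F(T))$ for $k\ge n$, the iterates converge, and $\rho$ vanishes at the limit. If $T$ is hemicompact, some fixed point lies in the closure of $\{x_n\}$, and (a) gives convergence to it.

(c) Let $x_{n_k}\rightharpoonup q$ and $w\in P_T(q)$. Every point of $P_T(x_n)$ is at distance $\rho(x_n)$ from $x_n$, so
$$\|w-x_n\|\le d(w,P_T(x_n))+\rho(x_n)\le\|q-x_n\|+\rho(x_n).$$
Opial's condition gives $w=q$, so $q\in F(T)$. If $q'\neq q$ were another weak subsequential limit, each of $\lim\|x_n-q\|$ and $\lim\|x_n-q'\|$ would be smaller than the other. Weak compactness now gives $x_n\rightharpoonup q$. □

We next attach some numbers to the coefficients. In the complex plane, the choices $s_n=\lambda x_n$, $t_n=\mu z_n$, $r_n=\nu y_n$ give $x_{n+1}=\Phi_n(\lambda,\mu,\nu)x_n$, where
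$$\Phi_n(\lambda,\mu,\nu)=\eta_n+\gamma_n\lambda+\alpha_n\nu(\kappa_n+c_n\lambda)+(\beta_n+\alpha_nb_n\nu)\,\mu\,(1-a_n+a_n\lambda).$$
Write $\phi_n(\lambda)=\Phi_n(\lambda,\lambda,\lambda)=\sum_{j=0}^3p_{n,j}\lambda^j$. The numbers
$$\begin{aligned}
p_{n,0}&=\eta_n,&p_{n,1}&=\gamma_n+\beta_n(1-a_n)+\alpha_n\kappa_n,\\
p_{n,2}&=\beta_na_n+\alpha_nc_n+\alpha_nb_n(1-a_n),\qquad&p_{n,3}&=\alpha_nb_na_n
\end{aligned}$$
form a probability distribution on $\{0,1,2,3\}$. With $q_{n,j}=\sum_{i=0}^{3-j}p_{n,i}p_{n,i+j}$, we have
$$\psi_n(\theta):=|\phi_n(e^{i\theta})|^2=1-2\sum_{j=1}^3q_{n,j}(1-\cos j\theta).\tag{2.1}$$
In particular, for $\zeta=e^{2\pi i/3}$,
$$1-|\phi_n(\zeta)|^2=3(q_{n,1}+q_{n,2}),\qquad1-|\phi_n(-1)|^2=4(q_{n,1}+q_{n,3}).\tag{2.2}$$
Put
$$\omega_n=q_{n,1}+\min\{q_{n,2},q_{n,3}\},\qquad\sigma_n=q_{n,1}+4q_{n,2}+9q_{n,3},$$
$$\chi_n=1-\max\{|\Phi_n(\lambda,\mu,\nu)|:\lambda,\mu,\nu\in\{\zeta,\bar\zeta\}\},$$
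$$\Omega_{m,n}=\sum_{k=m}^{n-1}\omega_k,\qquad V_{m,n}=\sum_{k=m}^{n-1}\sigma_k,\qquad\Psi_{m,n}=\prod_{k=m}^{n-1}\psi_k.$$
The number $\sigma_n$ is the variance of $(p_{n,j})_j$. We have $\omega_n\le1$ and $\omega_n\le\sigma_n\le9/4$. We shall use three conditions.

**(C1)** $\sum_n(q_{n,1}+q_{n,2})=\infty$ and $\sum_n(q_{n,1}+q_{n,3})=\infty$.

**(C2)** $\sup_{m<n}\Omega_{m,n}/\sqrt{1+V_{m,n}}=\infty$.

**(B)** There is $M>0$ such that $V_{m,n}\le M(1+\Omega_{m,n})$ for all $m\le n$.

None of them is affected by deleting finitely many terms. In proving universality we may therefore start at index $0$.

**Lemma 2.3.**

(a) *Condition (Z) implies $\liminf\omega_n>0$ and $\liminf\chi_n>0$. In particular, it implies (B), (C1) and (C2).*

(b) *If $\limsup a_n<1$ and $\limsup(b_n+c_n)<1$, then (B) holds.*

(c) *Under (B), each of (C1) and (C2) is equivalent to $\sum\omega_n=\infty$.*

*Proof.* (a) Take any cluster point of the coefficient vectors, and drop the index. One of the seven products in (Z) is positive there. By continuity and (2.2), it suffices to show that $|\Phi(\lambda,\mu,\nu)|<1$ for all unimodular $\lambda,\mu,\nu\ne1$.

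Suppose $|\Phi|=1$, and run one step with $x=1$, $s=\lambda x$, $t=\mu z$, $r=\nu y$. A convex combination of points of the unit disc that has modulus one equals each point carrying positive weight.

If a product in the first row of (Z) is positive, this gives $s=x$. A product in the second row gives $t=x$; then $|z|=1$, and $a<1$ gives $z=x=t$. A product in the third row gives $r=x$ and $|y|=1$. If $\kappa>0$, then $y=x=r$. If $\beta>0$ and $c<1$, then $t=x$ and $y\in\{x,t\}$, so again $y=r$. These conclusions contradict $\lambda\ne1$, $\mu\ne1$ and $\nu\ne1$, respectively.

(b) There is $\varepsilon>0$ with $1-a_n\ge\varepsilon$ and $\kappa_n\ge\varepsilon$ for large $n$. For these $n$ we have $p_{n,1}\ge\varepsilon(p_{n,2}+p_{n,3})$ and $p_{n,2}\ge\varepsilon p_{n,3}$. Hence
$$q_{n,2}+q_{n,3}=p_{n,0}(p_{n,2}+p_{n,3})+p_{n,1}p_{n,3}\le q_{n,1}/\varepsilon.$$
The finitely many other indices are absorbed into $M$.

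(c) In general, (C2) implies $\sum\omega_n=\infty$, which implies (C1), which implies $\sum\sigma_n=\infty$. Under (B), the last condition gives $\Omega_{0,n}\to\infty$ and then (C2). □

From now on, $\int g$ stands for $\frac1{2\pi}\int_{-\pi}^{\pi}g(\theta)\,d\theta$.

**Lemma 2.4.** *For arbitrary coefficients,*
$$1-\psi_n(\theta)\ge\omega_n(1-\cos\theta),\qquad1-\psi_n(\theta)\ge\frac{\sigma_n}{18}(1-\cos6\theta),\tag{2.3}$$
$$\int\Psi_{m,n}\ge\frac1{5\sqrt{1+V_{m,n}}},\qquad\int(1-\cos\theta)\Psi_{m,n}\le\Omega_{m,n}^{-3/2}.\tag{2.4}$$

*Proof.* From $|e^{i\theta}-1|\le|e^{2i\theta}-1|+|e^{3i\theta}-1|$ we get
$$1-\cos\theta\le2(1-\cos2\theta)+2(1-\cos3\theta).$$
Also $1-\cos6\theta\le(6/j)^2(1-\cos j\theta)$ for $j=1,2,3$. Together with (2.1), these give (2.3).

Drop the indices $m,n$. Since $0\le\psi_k\le1$ and $1-\psi_k\le\sigma_k\theta^2$, we have $\Psi\ge1-(1+V)\theta^2$. Integrating over $|\theta|\le(1+V)^{-1/2}$ gives $\int\Psi\ge\frac2{3\pi}(1+V)^{-1/2}$, and $\frac2{3\pi}>\frac15$.

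Finally, $2\theta^2/\pi^2\le1-\cos\theta\le\theta^2/2$ on $[-\pi,\pi]$. So for $\Omega>0$, (2.3) gives
$$\int(1-\cos\theta)\Psi\le\frac1{4\pi}\int_{\mathbb R}\theta^2e^{-2\Omega\theta^2/\pi^2}\,d\theta=\frac{\pi^{5/2}}{16\sqrt2}\,\Omega^{-3/2}\le\Omega^{-3/2}.\qquad\square$$

Let $\xi_0,\xi_1,\dots$ be independent random variables with $\mathbb P(\xi_k=j)=q_{k,|j|}$ for $|j|\le3$. Then $\xi_k$ is symmetric, has characteristic function $\psi_k$, and satisfies $\mathbb E\xi_k^2=2\sigma_k$.

**Lemma 2.5.** *If (B) holds, there is a constant $C_M$, depending only on $M$, such that*
$$\mathbb P\big(1+\xi_{n-1}+\dots+\xi_m\ne0\text{ for all }0\le m<n\big)\le\frac{C_M}{\sqrt{1+\Omega_{0,n}}}.$$

*Proof.* Fix $n$. Reversing the first $n$ indices preserves $\Omega_{0,n}$ and the validity of (B) on this range. We may therefore consider $W_k=1+\xi_0+\dots+\xi_{k-1}$ for $0\le k\le n$. Let $\tau$ be the first $k$ with $W_k=0$, or $\infty$ if there is none. We must estimate $\mathbb P(\tau>n)$.

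*Step 1: a bound for $\mathbb E|W_{n\wedge\tau}|$.* Choose $L\ge1$, depending only on $M$, such that
$$\varepsilon:=\frac1{5\sqrt{1+M(L+2)}}-\frac4{L^{3/2}}>0.$$
If $L\le\Omega_{k,l}\le L+1$ and $|j|\le2$, then (B) and (2.4) give
$$\mathbb P(W_l-W_k=-j)=\int\cos(j\theta)\Psi_{k,l}\ge\int\Psi_{k,l}-4\int(1-\cos\theta)\Psi_{k,l}\ge\varepsilon.$$

Put $g_k=\mathbb P(\tau>k,\ |W_k|\le2)$. When $\Omega_{k,n}\ge L$, let $l(k)$ be the least $l$ with $\Omega_{k,l}\ge L$. Then $\Omega_{k,l(k)}\le L+1$, and independence yields
$$\varepsilon g_k\le\mathbb P(k<\tau\le l(k)).$$
For fixed $t\le n$, the indices $k$ with $k<t\le l(k)$ satisfy $\Omega_{k,t}\le L+1$. By (B), their $\sigma_k$ add up to at most $M(L+2)$. The same bound holds for the indices $k<n$ with $\Omega_{k,n}<L$. Therefore
$$\sum_{k<n}\sigma_kg_k\le M(L+2)(1+1/\varepsilon).$$

The process $|W_{k\wedge\tau}|$ is a submartingale. Its conditional expected increment vanishes if $\tau\le k$ or $|W_k|\ge3$, and is otherwise at most $\mathbb E|\xi_k|\le2\sigma_k$. Thus
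$$\mathbb E|W_{n\wedge\tau}|\le A:=1+2M(L+2)(1+1/\varepsilon).$$

*Step 2: the survival probability.* Suppose $R:=\sqrt{V_{0,n}}\ge1$. Let $\tau'$ be the first $k$ for which $W_k=0$, $|W_k|>R$ or $k=n$. Optional stopping gives $\mathbb E|W_{\tau'}|\le A$, and we have $|W_{\tau'}|\le R+3\le4R$. Since $W_k^2-2V_{0,k}$ is a martingale,
$$2R^2\,\mathbb P(\tau'=n)\le\mathbb EW_{\tau'}^2\le4RA.$$
Consequently,
$$\mathbb P(\tau>n)\le\mathbb P(\tau'=n)+\mathbb P(|W_{\tau'}|>R)\le3A/R.$$
As $1+\Omega_{0,n}\le2R^2$, the assertion holds with $C_M=5A$. If $V_{0,n}<1$, it holds trivially with the same constant. □

## 3. Main Results

Let $\mathcal H$ be a real Hilbert space with orthonormal basis $\{h_{m,j}:m,j\ge0\}$, and let $U$ be the linear isometry given by $Uh_{m,j}=h_{m,j+1}$. Define $e_0=1$, $\hat x_0=h_{0,0}$ and
$$e_{n+1}=1-\|\phi_n(U)\hat x_n\|^2,\qquad\hat x_{n+1}=\phi_n(U)\hat x_n+\sqrt{e_{n+1}}\,h_{n+1,0}.\tag{3.1}$$
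Thus we run (1.1) for $U$ and, after each step, restore the lost length in a new orthogonal direction. By induction, $e_n\ge0$ and $\hat x_n$ is a unit vector in the span of $\{h_{m,j}:m\le n\}$. Put
$$u_n(j)=1-\langle\hat x_n,U^{|j|}\hat x_n\rangle\quad(j\in\mathbb Z),\qquad D=2d(x_0,F(T)).$$

**Lemma 3.1.** *Let $X$ be any Banach space and assume (S). For arbitrary coefficients,*
$$\|x_n-S^jx_n\|\le D\,u_n(j)\qquad(n\ge0,\ j\ge1).$$

*Proof.* Consider the list
$$x_0,s_0,z_0,t_0,y_0,r_0,\ x_1,s_1,\dots,\ x_n,Sx_n,\dots,S^jx_n.$$
We distinguish entries by their positions, even if they coincide as points of $X$. Each entry other than $x_0$ is of one of two kinds. The *means* $z_k,y_k,x_{k+1}$ are convex combinations of earlier entries. The remaining entries are *images*, obtained by applying $S$ to the preceding entry. Every entry lies within $\|x_0-p\|$ of each $p\in F(T)$, and hence within $D$ of $x_0$.

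Assign a vector $\hat v\in\mathcal H$ to each entry $v$. The vectors $\hat x_k$ are already defined. For an image put $\widehat{Sv}=U\hat v$, and define $\hat z_k,\hat y_k$ by the convex combinations in (1.1). Then (3.1) reads
$$\hat x_{k+1}=\eta_k\hat x_k+\alpha_k\hat r_k+\beta_k\hat t_k+\gamma_k\hat s_k+\sqrt{e_{k+1}}\,h_{k+1,0}.$$
All these vectors have norm at most one. Moreover,
$$\langle h_{k,0},\hat w\rangle=0\quad\text{if $w$ is an image or $w$ precedes $x_k$.}\tag{3.2}$$

We prove, by induction on the sum of the positions of $v$ and $w$, that
$$\|v-w\|\le D(1-\langle\hat v,\hat w\rangle).\tag{3.3}$$
This is clear if $v$ and $w$ are the same entry. If both are images, it follows from the induction hypothesis, because $S$ is nonexpansive and $U$ preserves inner products.

In every other case we may interchange $v$ and $w$ so that $v$ is not an image, while $w$ is an image or precedes $v$. If $v=x_0$, then $\langle\hat v,\hat w\rangle=0$ by (3.2), and (3.3) holds. If $v=\sum_i\lambda_iv_i$ is a mean, then (3.2) gives $\langle\hat v,\hat w\rangle=\sum_i\lambda_i\langle\hat v_i,\hat w\rangle$. Therefore
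$$\|v-w\|\le\sum_i\lambda_i\|v_i-w\|\le D\sum_i\lambda_i(1-\langle\hat v_i,\hat w\rangle)=D(1-\langle\hat v,\hat w\rangle).$$
This proves (3.3). Now take $v=x_n$ and $w=S^jx_n$. □

**Lemma 3.2.** *Let $X$ be any Banach space and assume (S). For arbitrary coefficients and $m<n$,*
$$\sum_{k=m}^{n-1}\omega_k\,\rho(x_k)\le5D\sqrt{1+V_{m,n}},\tag{3.4}$$
$$\sum_{k=m}^{n-1}\sigma_k\|x_k-S^6x_k\|\le90D\sqrt{1+V_{m,n}}.\tag{3.5}$$

*Proof.* By (3.1), $\hat x_n=\sum_{l=0}^n\sqrt{e_l}\,\big(\prod_{k=l}^{n-1}\phi_k(U)\big)h_{l,0}$. Put $G_n=\sum_{l=0}^ne_l\Psi_{l,n}$. Parseval's identity, applied for each $l$ separately, gives
$$\int G_n=1,\qquad u_n(j)=\int(1-\cos j\theta)G_n,\qquad e_{n+1}=\int(1-\psi_n)G_n.\tag{3.6}$$
Since $G_k\ge0$, (2.3) implies
$$\omega_ku_k(1)\le e_{k+1},\qquad\sigma_ku_k(6)\le18e_{k+1}.$$
On the other hand, $\Psi_{k+1,n}\ge\Psi_{m,n}$ for $m\le k<n$. So (2.4) yields
$$1=\int G_n\ge\sum_{k=m}^{n-1}e_{k+1}\int\Psi_{m,n}\ge\frac{\sum_{k=m}^{n-1}e_{k+1}}{5\sqrt{1+V_{m,n}}}.$$
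Both assertions now follow from Lemma 3.1 and $\rho(x_k)=\|x_k-Sx_k\|$. □

The next lemma deals with arbitrary choices of nearest points.

**Lemma 3.3.** *Let $X$ be uniformly convex and assume (N). If $\sum\chi_n=\infty$, then $\liminf\rho(x_n)=0$. If $\liminf\chi_n>0$, then $\rho(x_n)\to0$.*

*Proof.* Fix $p\in F(T)$ and $\varepsilon>0$, and put $Q(v)=\|v-p\|^2$. Take $\delta$ from Lemma 2.1 with $R=1+\|x_0-p\|$. Since $\sum_n(Q(x_n)-Q(x_{n+1}))<\infty$, it suffices to prove that
$$\rho(x_{n+1})>12\varepsilon\quad\Longrightarrow\quad\delta\chi_n\le Q(x_n)-Q(x_{n+1}).\tag{3.7}$$

Fix such an $n$. Drop the index, write $x^+=x_{n+1}$, and regard $x,s,z,t,y,r,x^+$ as seven distinct symbols. Define a random path that starts at $x^+$ and stops at $x$, as follows.

* From $x^+$, $y$ or $z$, move to one of the symbols in its convex combination (1.1), with probability equal to the coefficient. Call such a move a *link*.
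* From $r$, $t$, $s$, move to $y$, $z$, $x$, respectively. Call these three moves *arrows*.

A path contains at most three links. A link is *long* if its ends are more than $\varepsilon$ apart, and *short* otherwise. A path is *good* if all its links are short. Let $\vartheta$ be the probability that the path is not good.

By Lemma 2.2(a), $Q$ does not decrease along arrows. If $v=\sum_i\lambda_iw_i$ is one of the three convex combinations, then $v=\sum_i\lambda_i(v+w_i)/2$. Convexity of $Q$ and Lemma 2.1 therefore give
$$\sum_i\lambda_iQ(w_i)-Q(v)\ge2\delta\sum_{\|w_i-v\|>\varepsilon}\lambda_i.$$
Adding the expected increments of $Q$ along the path, we obtain
$$Q(x)-Q(x^+)\ge2\delta\vartheta.\tag{3.8}$$

Call two symbols equivalent if they are joined by a chain of short links, traversed in either direction. Equivalent symbols are at most $6\varepsilon$ apart. Suppose an arrow $w\to v$ lies on a good path. Following that path backwards from $v$ and using Lemma 2.2(a), we get $\rho(x^+)\le\rho(v)+6\varepsilon$. Hence $\|w-v\|=\rho(v)>6\varepsilon$, so $w$ and $v$ are inequivalent.

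The equivalence classes, joined by the arrows that lie on good paths, thus form a graph with no loops and at most three edges. Colour its vertices with $1,\zeta,\bar\zeta$ so that adjacent vertices have different colours. Give each of these arrows $w\to v$ the multiplier $\operatorname{col}(w)/\operatorname{col}(v)\in\{\zeta,\bar\zeta\}$, and give any remaining arrow the multiplier $\zeta$.

Let $\lambda,\mu,\nu$ be the multipliers of $s\to x$, $t\to z$, $r\to y$. Then $\Phi(\lambda,\mu,\nu)$ is the expected product of the multipliers along the path. On every good path this product telescopes to $\operatorname{col}(x^+)/\operatorname{col}(x)$. Thus $|\Phi(\lambda,\mu,\nu)|\ge1-2\vartheta$, and so $\chi\le2\vartheta$. With (3.8), this proves (3.7). □

**Theorem 3.4.** *Let $X$ be any Banach space, and assume (S) and (B). Then*
$$d(x_n,Tx_n)\le\frac{2C_M\,d(x_0,F(T))}{\sqrt{1+\Omega_{0,n}}}\qquad(n\ge0).\tag{3.9}$$
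*In particular, $d(x_n,Tx_n)=O(n^{-1/2})$ under (S) and (Z). For each coefficient sequence satisfying (B), the bound (3.9) is attained in $\ell_1(\mathbb Z)$, for all $n$, up to a factor depending only on $M$.*

*Proof.* We have $u_n(0)=0$, and $u_0(j)=1$ for $j\ne0$. From $G_{n+1}=\psi_nG_n+e_{n+1}$ and (3.6) we obtain
$$u_{n+1}(j)=\mathbb E\,u_n(j+\xi_n)\qquad(j\ne0).$$
By induction, $u_n(j)$ is the probability that the walk started at $j$ with successive steps $\xi_{n-1},\dots,\xi_0$ never visits $0$. Lemmas 2.5 and 3.1 give (3.9). The statement about (Z) follows from Lemma 2.3(a).

For the lower bound we use the shift, as is done for the Mann iteration in [6]. Let $S$ be the right shift on the unit ball of $\ell_1(\mathbb Z)$, let $Tx=\{Sx\}$, and let $x_0$ be the unit mass at $0$. Then $F(T)=\{0\}$, and $x_n$ is a probability distribution with variance $V=V_{0,n}$. By Chebyshev's inequality, mass at least $3/4$ lies on at most $4\sqrt V+1$ integers. Hence
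$$\|x_n-Sx_n\|_1\ge2\max_ix_n(i)\ge\frac{3}{2(4\sqrt V+1)}\ge\frac1{3\sqrt{(1+M)(1+\Omega_{0,n})}}.\qquad\square$$

**Theorem 3.5.** *Let $X$ be any Banach space, assume (S), and let $T$ satisfy Condition (A) or be hemicompact. If (C2) holds, and in particular if (Z) holds, then $\{x_n\}$ converges strongly to a fixed point of $T$. Coefficients satisfying (B) are universal for this class if and only if they satisfy (C1).*

*Proof.* By (3.4) and (C2), $\inf_n\rho(x_n)=0$, so Lemma 2.2(b) applies. By Lemma 2.3, (C2) follows from (Z), and also from (B) together with (C1).

Suppose (C1) fails. By (2.2), there are $\lambda\in\{-1,\zeta\}$ and $m$ such that $\prod_{n\ge m}|\phi_n(\lambda)|>0$. On the closed unit disc, the mapping $Tx=\{\lambda x\}$ satisfies (S) and Condition (A), and it is hemicompact. The sequence started from $x_m=1$ stays away from the only fixed point $0$. □

Call $S$ *compact* if it maps bounded sets to relatively compact sets. This is automatic when $K$ is compact or $X$ is finite-dimensional. For compact $S$, condition (B) is not needed.

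**Theorem 3.6.** *For arbitrary coefficients in (1.1), the following are equivalent.*

(a) *They are universal for all mappings, in all Banach spaces, that satisfy (S) with $S$ compact.*

(b) *They are universal for the rotations of the Euclidean unit disc through $\pi$ and $2\pi/3$.*

(c) *They satisfy (C1).*

*Proof.* Clearly (a) implies (b). The last paragraph of the preceding proof shows that (b) implies (c).

Assume (c), and let $S$ be as in (a). Then $\sum\sigma_n=\infty$, so (3.5) gives $\liminf\|x_n-S^6x_n\|=0$. The set $\{S^6x_n\}$ is relatively compact. Hence a subsequence $\{x_{n_k}\}$ converges to a point $x^*\in K$ with $S^6x^*=x^*$. We show that $x^*$ is fixed.

For $i\in\mathbb Z_6$, put $d_n(i)=\|x_n-S^ix^*\|$. For every $v\in K$ we have $\|Sv-S^ix^*\|\le\|v-S^{i-1}x^*\|$. Applying this in the three lines of (1.1) gives
$$d_{n+1}(i)\le\sum_{j=0}^3p_{n,j}\,d_n(i-j).$$
In other words, $d_{n+1}\le\phi_n(J)d_n$ coordinatewise, where $(Jd)(i)=d(i-1)$. These matrices have nonnegative entries, so
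$$d_n\le\phi_{n-1}(J)\cdots\phi_m(J)\,d_m\qquad(m<n).$$

The matrix $J$ is normal, and its eigenvalues are the sixth roots of unity. If $\lambda\ne1$ is one of them, then $\lambda^2\ne1$ or $\lambda^3\ne1$. So (2.1) and (C1) give $\sum_n(1-|\phi_n(\lambda)|^2)=\infty$, and therefore $\prod_{k=m}^{n-1}\phi_k(\lambda)\to0$ for every $m$. Since $\phi_k(1)=1$, the matrix product converges to the orthogonal projection onto the constants. Thus
$$\limsup_nd_n(i)\le\frac16\sum_{l\in\mathbb Z_6}d_m(l)\qquad\text{for all $i$ and $m$.}$$

Let $d^*(i)=\|x^*-S^ix^*\|$. Letting first $n$ and then $m$ run through $\{n_k\}$, we get $d^*(i)\le\frac16\sum_ld^*(l)$ for every $i$. So $d^*$ is constant, and $d^*(0)=0$ gives $Sx^*=x^*$. By Lemma 2.2(a), $x_n\to x^*$. □

**Theorem 3.7.** *Consider the mappings in uniformly convex Banach spaces that satisfy (N), and that either satisfy Condition (A) or are hemicompact. The coefficients are universal for this class if and only if $\sum\chi_n=\infty$.*

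*Proof.* Sufficiency follows from Lemmas 3.3 and 2.2(b).

For necessity, let $Tx=\{\zeta x,\bar\zeta x\}$ on the closed unit disc. Then $P_T=T$ is nonexpansive, $F(T)=\{0\}$ and $\rho(x)=\sqrt3|x|$. So $T$ satisfies Condition (A) and is hemicompact. By the definition of $\chi_n$, the points in (1.1) can be chosen so that $|x_{n+1}|=(1-\chi_n)|x_n|$. If $\sum\chi_n<\infty$ and $m$ is large, the sequence started from $x_m=1$ stays away from $0$. □

**Theorem 3.8.** *Let $X$ satisfy Opial's condition and let $K$ be weakly compact. Then $\{x_n\}$ converges weakly to a fixed point of $T$ in each of the following cases:*

(a) *(S), (B) and (C1) hold;*

(b) *$X$ is uniformly convex, (N) holds, and $\liminf\chi_n>0$.*

*In both cases, the conditions on the coefficients follow from (Z).*

*Proof.* In case (a), $\rho(x_n)\to0$ by Theorem 3.4 and Lemma 2.3(c). In case (b), the same follows from Lemma 3.3. Now apply Lemma 2.2(c). The last assertion is Lemma 2.3(a). □

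The following example shows that (S) cannot be replaced by (N) in Theorems 3.4 and 3.5.

**Example 3.9.** Let $\Gamma$ be an uncountable set containing $0,1,2,\dots$, and let $\Lambda$ be the group of finitely supported functions from $\Gamma$ to $\mathbb Z_6$. Let $g:\mathbb Z_6\to\mathbb R$ take the values $1,1,0,-1,-1,0$ at $0,\dots,5$. Define
$$x_0(t)=\prod_{k\in\Gamma}g(t_k)\qquad(t\in\Lambda).$$
Let $X$ be the closed linear span in $\ell_\infty(\Lambda)$ of the translates of $x_0$, and let $K$ be its closed unit ball. Let $A_k$ be the isometry of $X$ that replaces the argument $t_k$ by $t_k+1$. Put
$$Tx=\{A_kx:k\in\Gamma\}.$$

We first check that $Tx$ is proximinal. If $x$ and $y$ are finite linear combinations of translates of $x_0$, then by symmetry $k\mapsto\|y-A_kx\|$ is constant outside a finite set. For general $x,y$, this function is a uniform limit of such functions. So there is a number $L$ from which, for each $\varepsilon>0$, it differs by more than $\varepsilon$ at only finitely many $k$. Since $\Gamma$ is uncountable, the value $L$ is attained. It follows that the infimum is attained, whether it equals $L$ or is smaller.

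Since $g(j)-g(j+1)+g(j+2)=0$, we have $I-A_k=-A_k^2$ on $X$. Hence $\|x-A_kx\|=\|x\|$ for every $k$. Therefore $P_T=T$ is nonexpansive, $F(T)=\{0\}$ and $\rho(x)=\|x\|$. In particular, $T$ satisfies Condition (A) and is hemicompact.

Take $\gamma_n=1/2$ and $a_n=b_n=c_n=\alpha_n=\beta_n=0$, so that (Z) holds. Choose $s_n=A_nx_n$. Then
$$x_n(0)=\Big(\frac{g(0)+g(1)}2\Big)^n=1,$$
so $d(x_n,Tx_n)=\|x_n\|=1$ for every $n$.

**Remark 3.10.** By Lemma 2.3(a), Theorems 3.7 and 3.8(b) contain [3, Theorems 3.3–3.5] for closed $K$, and they do not require $T$ to be generalized nonexpansive.

For the Ishikawa iteration, put $\lambda_n=\alpha_n(1-b_n)$. Then $q_{n,3}=0$ and $\omega_n=q_{n,1}=\lambda_n(1-\lambda_n)$. The exact condition in Theorem 3.6 becomes
$$\sum_n\lambda_n(1-\lambda_n)=\infty.$$
For compact mappings this removes the summability assumptions on $b_n$ and $\alpha_nb_n$ made in [8, 9]. If $\limsup b_n<1$, then (3.9) holds under (S) with no compactness at all. We have not optimized $C_M$; for the Mann iteration, the constant in [6] is better.

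The criteria in Theorems 3.6 and 3.7 are different. For $a_n=b_n=\gamma_n=0$, $c_n=1$ and $\alpha_n=\beta_n=1/2$, we have $\Phi_n=(\mu+\nu\lambda)/2$, so $\omega_n=1/4$ while $\chi_n=0$. We leave open whether (C1) alone suffices in Theorem 3.5 when (B) fails and $S$ is not compact.

## References

[1] Y. Song and H. Wang, "Convergence of iterative algorithms for multivalued mappings in Banach spaces," *Nonlinear Analysis*, vol. 70, pp. 1547–1556, 2009.

[2] N. Shahzad and H. Zegeye, "On Mann and Ishikawa iteration schemes for multi-valued maps in Banach spaces," *Nonlinear Analysis*, vol. 71, pp. 838–844, 2009.

[3] Z. Zuo, "Three-step fixed point iteration for generalized multivalued mapping in Banach spaces," *Journal of Applied Mathematics*, vol. 2012, Article ID 235120, 11 pages, 2012.

[4] H. F. Senter and W. G. Dotson Jr., "Approximating fixed points of nonexpansive mappings," *Proceedings of the American Mathematical Society*, vol. 44, pp. 375–380, 1974.

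[5] S. Ishikawa, "Fixed points and iteration of a nonexpansive mapping in a Banach space," *Proceedings of the American Mathematical Society*, vol. 59, pp. 65–71, 1976.

[6] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel Journal of Mathematics*, vol. 199, pp. 757–772, 2014.

[7] J.-B. Baillon and R. E. Bruck, "The rate of asymptotic regularity is $O(1/\sqrt n)$," in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pp. 51–81, Marcel Dekker, New York, 1996.

[8] L. Deng, "Convergence of the Ishikawa iteration process for nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 199, pp. 769–775, 1996.

[9] M. Bravo, R. Cominetti, and M. Pavez-Signé, "Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces," *Mathematical Programming*, vol. 175, pp. 241–262, 2019; arXiv:1705.09340.

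[10] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

[11] H.-K. Xu, "Inequalities in Banach spaces with applications," *Nonlinear Analysis*, vol. 16, pp. 1127–1138, 1991.
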